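# Sampling without Noise: Leave-One-Out Prediction Makes the Training Loss Sufficient for Deterministic Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching and DDIM generate data by integrating a learned ordinary differential equation. Their training loss does not control the result: a network with arbitrarily small excess loss can generate an unrelated distribution. Existing guarantees therefore assume bounds on derivatives of the network. We show that this failure cannot occur for leave-one-out (LOO) denoisers, which predict each position from the other positions and then apply Bayes' rule with the local Gaussian likelihood. For every data law on $\mathbb R^D$ and every such denoiser, an excess denoising loss $\mathcal E$ gives total variation error $\widetilde O(\sqrt{D\mathcal E})$ for the unmodified flow. The bound contains no Lipschitz constant and no Jacobian error. It rests on an inequality for the scores of arbitrary Gaussian mixtures. We extend it to DDIM, and to sequential updates that need no regularity of the network. For token sequences, the LOO cross-entropy controls the decoded law independently of the embedding dimension. A parity example shows that the factor $\sqrt D$ is necessary, and the guarantee fails once a single position may read its own state.

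## 1 Introduction

Diffusion and flow models are trained by regression on corrupted data and are often sampled deterministically (Song et al., 2021a,b; Lipman et al., 2023). For the stochastic sampler, Girsanov's theorem turns a small excess loss into a small sampling error (Chen et al., 2023a). No such statement holds for the deterministic sampler (Li et al., 2024; Zhou, 2026). A small oscillating error in the velocity can compress the generated mass into a set that training states almost never visit, and on that set the network is unconstrained. We ask whether an architecture can rule this out for every value of its parameters, while still containing the exact denoiser of every data law.

We show that leave-one-out (LOO) prediction does so. Let $Y=(Y_1,\ldots,Y_L)$ be the data and let $X_t=tY+Z$ be its corruption by standard Gaussian noise, whose density we denote by $\varphi$. Write $X_{-i,t}$ for the state without position $i$. The LOO posterior and the denoiser are related by

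$$
q_{i,t}(dy\mid x_{-i})=\mathbb P(Y_i\in dy\mid X_{-i,t}=x_{-i}),\qquad
\mathbb E[Y_i\mid X_t=x]=\frac{\int y\,\varphi(x_i-ty)\,q_{i,t}(dy\mid x_{-i})}{\int \varphi(x_i-ty)\,q_{i,t}(dy\mid x_{-i})}.
$$

Wald (2026) learns $q_{i,t}$ with a network that cannot see $x_i$ and recovers the denoiser by the second formula, called likelihood completion. That work proves marginal preservation for exact posteriors and reports empirical gains for learned ones. It gives no guarantee for inexact predictions.

Known guarantees for deterministic sampling with a learned network require more than a small loss (Table 1). The additional quantities concern derivatives of the network, which the loss does not control. Other guarantees reintroduce noise into the sampler (Chen et al., 2023b, 2026). Appendix A discusses these results and the tools we borrow.

**Table 1.** Contribution of the learning error to the sampling error of deterministic samplers. Logarithms, time weights, and the dependence on the noise range and data radius are suppressed.

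| Result | Condition on the network | Error |
|---|---|---|
| Benton et al. (2023) | Lipschitz constants $\Lambda_t$ | $\sqrt{\mathcal E}\exp(\int\Lambda_t\,dt)$ in $W_2$ |
| Huang et al. (2024) | two derivatives bounded by $B$ | $D^{3/4}(1+B)^{1/2}\mathcal E^{1/4}$ in TV |
| Li et al. (2024) | Jacobian error $\varepsilon_J$ | $\sqrt{D\mathcal E}+D\varepsilon_J$ in TV |
| Theorem 3.2 | completed LOO form, any parameters | $\sqrt{D\mathcal E}$ in TV |

Compression by a flow is governed by its divergence, which involves only the derivative of each output coordinate with respect to the same input coordinate. In a completed LOO denoiser, the network is constant in that direction. Along each coordinate line, both the true and the learned score are therefore scores of Gaussian mixtures. We prove that two such scores that are close in mean square also have close derivatives. The network may depend on the context arbitrarily roughly.

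Our contributions are:

- An inequality that bounds the error in the derivative of a Gaussian-mixture score by the error in the score, with no assumption on either mixing law (Proposition 3.1).
- A total variation guarantee for the unmodified flow in terms of the training loss alone, for every data law (Theorem 3.2).
- Finite-step guarantees. For DDIM, roughness of the network affects only the number of steps. For sequential updates, measurability suffices (Theorem 3.3).
- A guarantee for token sequences in terms of the LOO cross-entropy. With equal-norm embeddings, an invertible sampler attains it without a discretization term (Theorem 3.4).
- Examples showing that Theorem 3.2 is sharp up to its logarithm and that every position must exclude its own input (Section 4).

## 2 Gaussian paths and completed leave-one-out denoisers

Let $Y=(Y_1,\ldots,Y_L)$ have an arbitrary law on $(\mathbb R^d)^L$ and put $D=Ld$. We index positions by $i$ and scalar coordinates by $c$. The letter $C$ denotes a universal constant that may change between lines.

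### 2.1 The probability flow

Let $Z\sim\mathcal N(0,I_D)$ be independent of $Y$, and let $p_t$ be the density of $X_t=tY+Z$. Time runs from noise at $t=0$ toward data as $t\to\infty$. The denoiser $m_t(x)=\mathbb E[Y\mid X_t=x]$ and the score $s_t=\nabla\log p_t$ satisfy Tweedie's identities

$$
s_t(x)=t\,m_t(x)-x=-\mathbb E[Z\mid X_t=x],\qquad t\nabla m_t(x)=\operatorname{Cov}(Z\mid X_t=x). \tag{1}
$$

Differentiating $p_t(x)=\mathbb E\,\varphi(x-tY)$ gives $\partial_tp_t+\operatorname{div}(p_tm_t)=0$. Given a learned denoiser $\hat m$, the deterministic sampler draws $x\sim\mathcal N(0,I_D)$ at time $t_-$ and solves

$$
\dot x=\hat m_t(x),\qquad t_-\le t\le t_+. \tag{2}
$$

Its target is $p_{t_+}$, which is the data law smoothed at scale $1/t_+$ and rescaled. The initialization error $\iota=\operatorname{TV}(\mathcal N(0,I_D),p_{t_-})$ tends to zero with $t_-$ and is at most $t_-\mathbb E|Y|/2$. For $t_->0$, we write $T=\log(t_+/t_-)$.

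**Remark 2.1 (Other schedules).** Dividing a Gaussian path $a_\tau Y+b_\tau Z$ by $b_\tau$ gives $X_t$ with $t=a_\tau/b_\tau$. This change of variables turns the probability flow and the flow matching equation into (2), and turns DDIM into the Euler scheme for (2). The pure-diffusion path of Wald (2026) is of this form.

### 2.2 Likelihood completion

For a probability measure $\nu$ on $\mathbb R^d$, define

$$
M_t(\nu,x_i)=\frac{\int y\,\varphi(x_i-ty)\,\nu(dy)}{\int\varphi(x_i-ty)\,\nu(dy)}.
$$

A *completed LOO denoiser* is a map of the form

$$
\hat m_{i,t}(x)=M_t\big(\hat q_{i,t}(\cdot\mid x_{-i}),\,x_i\big), \tag{3}
$$

where the $\hat q_{i,t}$ are arbitrary measurable probability kernels. A kernel may be a softmax over token embeddings or pixel values, or a continuous distribution. The kernels need not be consistent across positions or times. By Bayes' rule, the choice $\hat q=q$ gives $\hat m=m$, so the class contains the exact denoiser of every data law.

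To give meaning to (2), we call $\hat m$ *regular* if $\hat m$ and $\nabla_x\hat m$ are jointly continuous in $(t,x)$, apart from finitely many jumps in time. No bound is required. A trajectory that escapes to infinity counts as a sampling error.

### 2.3 Training losses

The excess of the denoising loss $\int t\,\mathbb E|\hat m_t(X_t)-Y|^2dt$ over its minimum is

$$
\mathcal E=\int_{t_-}^{t_+}t\,\mathbb E|\hat m_t(X_t)-m_t(X_t)|^2\,dt. \tag{4}
$$

This is the likelihood-weighted score matching error. It bounds the KL error of the stochastic sampler started from $p_{t_-}$.

For a finite vocabulary, the excess of the LOO cross-entropy $\sum_i\mathbb E[-\log\hat q_{i,t}(Y_i\mid X_{-i,t})]$ over its minimum is

$$
\mathcal C(t)=\sum_{i=1}^L\mathbb E\,\operatorname{KL}\big(q_{i,t}(\cdot\mid X_{-i,t})\,\big\|\,\hat q_{i,t}(\cdot\mid X_{-i,t})\big). \tag{5}
$$

## 3 Deterministic generation from the training loss

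### 3.1 Controlling the divergence

Write $\omega(\varepsilon)=\varepsilon\log(e+1/\varepsilon)$, with $\omega(0)=0$.

**Proposition 3.1 (Scores of Gaussian mixtures).** *Let $\mu,\hat\mu$ be any probability measures on $\mathbb R$. Put $\rho=\mu*\varphi$, $\hat\rho=\hat\mu*\varphi$ and $g=(\log\hat\rho)'-(\log\rho)'$. Then*

$$
\int|g'|\,\rho\le C\,\omega(\varepsilon),\qquad\text{where }\varepsilon^2=\int g^2\rho .
$$

The proof is given in Appendix B. It matters that the constant is universal, because we apply the proposition to the true and the predicted posterior of one coordinate in every possible context.

### 3.2 Following the marginal path

Define

$$
\Psi(\mathcal E)=\sqrt{DT\mathcal E}\,\log\Big(e+\frac{DT}{\mathcal E}\Big).
$$

**Theorem 3.2 (The loss controls the flow).** *Let $Y$ have any law on $\mathbb R^D$, let $0<t_-<t_+$, and let $\hat m$ be any regular completed LOO denoiser. The output law $\hat p$ of (2) satisfies*

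$$
\operatorname{TV}(\hat p,p_{t_+})\le\iota+C\,\Psi(\mathcal E).
$$

The proof is given in Appendix C.2. The bound does not depend on the size, weights or smoothness of the network. The loss (4) is the one used for unrestricted denoisers, so the guarantee comes from the form (3) alone.

### 3.3 Finitely many steps

Use the grid $t_n=t_-\lambda^n$, $0\le n\le N$, where $\lambda=e^{T/N}$. Put $\eta=\lambda-1$ and

$$
\mathcal E_N=\frac TN\sum_{n<N}t_n^2\,\mathbb E|\hat m_{t_n}(X_{t_n})-m_{t_n}(X_{t_n})|^2 .
$$

A DDIM step is $x\leftarrow x+\eta t_n\hat m_{t_n}(x)$. A *sequential DDIM step* updates the coordinates in order, each time using the current state:

$$
x_c\leftarrow\frac{x_c+\eta t_n\hat m_{c,t_n}(x)}{\lambda}\quad(c=1,\ldots,D),\qquad\text{then}\qquad x\leftarrow\lambda x. \tag{6}
$$

The temporary division by $\lambda$ keeps all coordinates at the signal scale that the network expects.

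**Theorem 3.3 (Discrete time).** *Let $Y$ have any law and let $\hat m$ be a completed LOO denoiser.*

*(a) Suppose that each $\hat m_{t_n}$ is $C^1$ with $\|t_n\nabla\hat m_{t_n}\|_{\rm op}\le\Lambda$, where $\Lambda\ge1$. Let $G\le D\Lambda^2$ be the average over $n<N$ of $\mathbb E\|t_n\nabla\hat m_{t_n}(X_{t_n})\|_F^2$. If $N\ge4T\Lambda$, then DDIM satisfies*

$$
\operatorname{TV}(\hat p,p_{t_+})\le\iota+C\,\Psi(\mathcal E_N)+C\,\frac{T^2(D+G)}N .
$$

*(b) If $N\ge2T\sqrt D$, then for arbitrary measurable kernels, sequential DDIM satisfies*

$$
\operatorname{TV}(\hat p,p_{t_+})\le\iota+C\,\Psi(\mathcal E_N)+C\,\frac{T^2D^{3/2}}N .
$$

The proof is given in Appendix C.3. In (a), a rougher network needs more steps but does not need a smaller loss. Example 4.3 shows that the regularity assumption in (a) cannot simply be dropped.

### 3.4 Token sequences

Let $\mathcal V$ be a finite vocabulary with at least two tokens, identified with distinct points of $\mathbb R^d$, and let $Y\sim p_{\rm data}$ on $\mathcal V^L$. Let $\delta$ and $\Delta$ be the smallest and largest distance between two embeddings. For $\alpha\in(0,1)$, put

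$$
t_+=\frac1\delta\sqrt{8\log\frac{L|\mathcal V|}\alpha},\qquad A=\frac{\Delta^2}{\delta^2}\log\frac{L|\mathcal V|}{\alpha}.
$$

The kernels $\hat q_{i,t}$ are now supported on $\mathcal V$. At time $t_+$, we decode $x_i/t_+$ to the nearest embedding and denote the law of the resulting sequence by $\hat p_{\rm data}$.

When all embeddings have the same norm, we also consider *transport sweeps* on the grid of Section 3.3. Sweep $n$ visits $i=1,\ldots,L$. It evaluates

$$
\nu=\hat q_{i,t_n}(\cdot\mid\lambda x_1,\ldots,\lambda x_{i-1},x_{i+1},\ldots,x_L)
$$

and moves $x_i$ along $\dot x_i=M_t(\nu,x_i)$ from $t_n$ to $t_{n+1}$. This $d$-dimensional equation involves no network evaluation, and we take it to be solved exactly. Each move is a bijection.

**Theorem 3.4 (The cross-entropy controls the decoded law).** *Let $p_{\rm data}$ be any law on $\mathcal V^L$.*

*(a) If $\hat m$ is regular, the flow (2) started at $t_-=0$ satisfies*

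$$
\operatorname{TV}(\hat p_{\rm data},p_{\rm data})\le\alpha+CA\sqrt{L\,\bar{\mathcal C}},\qquad\bar{\mathcal C}=\frac1{t_+}\int_0^{t_+}\mathcal C(t)\,dt .
$$

*(b) Suppose that all embeddings have norm $r_e$. Take $t_-=\alpha/(r_e\sqrt L)$ and $N\ge8T\sqrt{D+Lr_e^2t_+^2}$. For arbitrary measurable kernels, $N$ transport sweeps give*

$$
\operatorname{TV}(\hat p_{\rm data},p_{\rm data})\le2\alpha+CA\sqrt{L\,\bar{\mathcal C}_N},\qquad\bar{\mathcal C}_N=\frac1{t_+}\sum_{n<N}(t_{n+1}-t_n)\,\mathcal C(t_n).
$$

The proof is given in Appendix C.4. If $r_e/\delta$ is bounded, as it is for one-hot embeddings, then $A$ is logarithmic and $\widetilde O(\sqrt D)$ sweeps suffice. Their number depends only polylogarithmically on $1/\alpha$.

**Remark 3.5 (Cost of a sweep).** In the input-isolated transformer of Wald (2026, Section 3.3), adapted from Shin et al. (2020), the keys and values of position $j$ depend only on $(x_j,j,t)$ in every layer. Moving one position changes only its own keys and values. A step (6) or a transport sweep thus evaluates each query once and each key and value at most twice. Its network arithmetic is at most that of two forward passes, although the positions are processed sequentially.

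**Remark 3.6 (Likelihood).** For unrestricted networks, score matching does not control the likelihood of the flow (Lu et al., 2022). In the setting of Theorem 3.4(a) it does. Let $r_e$ bound the embedding norms and put $\tau=\operatorname{TV}(\hat p,p_{t_+})$. Appendix C.4 shows that

$$
\tau\le CA\sqrt{L\bar{\mathcal C}},\qquad
\operatorname{KL}(p_{t_+}\|\hat p)\le C\tau\Big(D+Lr_e^2t_+^2+\log\frac1\tau\Big).
$$

## 4 Sharpness

The claims in this section are proved in Appendix D. Below, $c_0>0$ is a universal constant.

**Example 4.1 (Small errors can bias a parity).** Let $d=1$ and $L=D\ge2$.

(a) Let $Y=0$. For any $0<t_-<t_+$ and $\mathcal E_0>0$, there is a regular completed LOO denoiser with $\mathcal E\le\mathcal E_0$ and

$$
\operatorname{TV}(\hat p,p_{t_+})\ge c_0\min\{1,\sqrt{DT\mathcal E_0}\}.
$$

(b) Let $p_{\rm data}$ be uniform on $\{-1,1\}^L$, and let $t_-=0$ and $t_+\ge2$. For any $a\in(0,1]$, there is a regular completed LOO denoiser with $\mathcal E,\bar{\mathcal C}\le2La^2$ whose decoded output has product $+1$ with probability at least $\frac12+c_0\min\{1,La\}$.

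Part (a) matches Theorem 3.2 in $D$, $T$ and $\mathcal E$, up to the logarithm. Part (b) shows that the factor $\sqrt L$ survives decoding. With $a=1/L$, the flow has constant error, while the stochastic sampler with the same network has error $O(L^{-1/2})$.

**Example 4.2 (One position reads its own state).** Let $p_{\rm data}$ be uniform on $\{-1,1\}^L$. Fix $t_-\in[0,1]$, $t_+>4$, a sequence $y^*$ and $\epsilon>0$. There is a regular denoiser that has the form (3) at positions $2,\ldots,L$, satisfies $\mathcal E\le\epsilon$, and generates $y^*$ with probability at least

$$
\mathbb P\big(\max_i|Z_i|<t_+/2-2\big)-\epsilon .
$$

In this example, the first output is a function of $x_1$ and $t$ alone. Replacing analytic completion by an arbitrary learned positionwise head therefore loses the guarantee.

**Example 4.3 (Parallel steps need regularity).** Let $L=2$, $d=1$ and $Y=0$. For every grid and every $\epsilon>0$, there is a measurable completed LOO denoiser with $\mathcal E_N\le\epsilon$ for which DDIM has total variation error one.

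## 5 Conclusion

Excluding a position from its own prediction and restoring it by Bayes' rule makes the training loss sufficient for deterministic generation. The worst-case error of the flow is $\min\{1,\sqrt{DT\mathcal E}\}$, up to a logarithm and the initialization error. With one unrestricted position, it can be close to one at any positive loss.

**Limitations and future work.** Our results assume a small excess loss. They do not say how small a loss a LOO network of a given size can reach, and we report no experiments. They concern Gaussian paths and completed predictions, so they cover neither repeated-reset paths nor raw LOO drift. We do not know the optimal logarithmic factor in Proposition 3.1, or whether the exponent $3/2$ in Theorem 3.3(b) can be lowered. The samplers that need no regularity are sequential. It would be useful to know how many positions can be moved together when whole blocks are excluded from their own prediction.

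## A Extended related work

**Deterministic samplers.** Li et al. (2024) analyze a discretized probability flow under score and Jacobian error bounds. They also give a quantization example in which the score error alone does not control total variation. Example 4.2 combines that idea with a steering phase. Zhou (2026) shows failure in Wasserstein distance. Huang et al. (2024) bound the total variation by the residual of the continuity equation, and control the residual by interpolating between the loss and assumed derivative bounds. We use the same first step (Lemma C.2). Our interpolation uses only regularity that Bayes' rule supplies. Cai and Li (2025) control the Jacobian error for a specific kernel estimator under assumptions on the data. Lemma C.3 tracks density ratios along a step, as in Li et al. (2024).

**Stochastic samplers.** Chen et al. (2023b) add Langevin correctors to the flow. Chen et al. (2026) reach $\widetilde O(\sqrt D)$ score queries with a small positive diffusion coefficient, and their error bound diverges as this coefficient tends to zero. Xun and Price (2026) show that $\widetilde\Omega(\sqrt D)$ noise levels are needed with polynomially many queries to a general score oracle. Theorem 3.4(b) uses this order of noise levels, but their lower bound is not stated for LOO oracles.

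**Architectures that exclude local information.** Input exclusion comes from blind-spot denoising (Batson and Royer, 2019), and Laine et al. (2019) combine it with the local likelihood. Chen and Duvenaud (2019) use it to *compute* the divergence of a network cheaply. Our result is that, with analytic completion, this divergence is also *accurate*. Dmitriev et al. (2026) analyze stochastic LOO samplers for discrete corruption. We take the parameterization (3) and the loss (5) from Wald (2026), whose four-token parity experiment suggested Example 4.1.

**Other tools.** Jiang and Zhang (2009) bound a regularized score error between Gaussian mixtures by their Hellinger distance, up to logarithms. Proposition 3.1 is one derivative higher and needs no regularization. The radius in its proof is modeled on the critical radius of Shen (1995). Moving one position conditionally on the others is the principle of coupling layers (Dinh et al., 2014) and Gibbs flows (Heng et al., 2021). For equal-norm embeddings, the posterior depends on $(t,x)$ only through $tx$. This standard fact is used for language models by Wu et al. (2026).

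## B Scores of Gaussian mixtures

*Proof of Proposition 3.1.* We may assume $0<\varepsilon<\infty$. Write $s=(\log\rho)'$. Let $M(x)=x+s(x)$ and $v=M'\ge0$ be the posterior mean and variance of $\Theta\sim\mu$ given $\Theta+Z=x$. Define $\hat M$ and $\hat v$ from $\hat\mu$ in the same way. Then $g=\hat M-M$, $g'=\hat v-v$, and $\int(s^2+v)\rho=\mathbb EZ^2=1$.

**Claim 1.** $\int\hat v\rho\le1+\varepsilon$.

*Proof of Claim 1.* Since $g\rho$ is integrable, it tends to zero along some sequences $a_n\to-\infty$ and $b_n\to\infty$. Integration by parts and Cauchy–Schwarz give

$$
\int_{a_n}^{b_n}\hat v\rho=\int_{a_n}^{b_n}v\rho+[g\rho]_{a_n}^{b_n}-\int_{a_n}^{b_n}gs\rho\le1+o(1)+\varepsilon .
$$

Monotone convergence proves Claim 1.

If $\varepsilon\ge1$, it follows that $\int|g'|\rho\le2+\varepsilon\le3\varepsilon$. Assume from now on that $\varepsilon<1$, and put

$$
w=1+s^2+v+\hat v,\qquad\text{so that}\qquad\int w\rho\le4 .
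$$

For each $x$, let $r(x)$ be the unique $r>0$ with $r\int_{x-r}^{x+r}w=1$, and put $I(x)=(x-r(x),x+r(x))$. The interval of radius $r(x)+|x-y|$ around $y$ contains $I(x)$. Hence $r(y)\le r(x)+|x-y|$, so $r$ is 1-Lipschitz. By Cauchy–Schwarz, $\int_{I(x)}|s|\le\sqrt2$. Thus

$$
e^{-\sqrt2}\le\rho(y)/\rho(x)\le e^{\sqrt2},\qquad y\in I(x). \tag{7}
$$

**Claim 2.** $\int\rho/r^2\le C$.

*Proof of Claim 2.* Fix a compact interval $K$. Choose $x_1,x_2,\ldots\in K$ successively, with $x_j$ minimizing $r$ among the points whose interval is disjoint from $I(x_1),\ldots,I(x_{j-1})$. These points form a compact set. The procedure stops after finitely many steps because $r$ is bounded below on $K$. Write $r_j=r(x_j)$.

For $x\in K$, let $j$ be the first index for which $I(x_j)$ meets $I(x)$. The point $x$ was eligible at step $j$, so $r_j\le r(x)$ and $|x-x_j|\le2r(x)$. By (7), $\rho(x)\le C\rho(x_j)$. Consequently,

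$$
\int_K\frac{\rho}{r^2}\le C\sum_j\int_{\mathbb R}\frac{\rho(x_j)\,dx}{(r_j+|x-x_j|)^2}
\le C\sum_j\frac{\rho(x_j)}{r_j}
\le C\sum_j\int_{I(x_j)}w\rho\le C .
$$

The third inequality uses $1/r_j=\int_{I(x_j)}w$ and (7), and the last uses disjointness. Letting $K$ increase to $\mathbb R$ proves Claim 2.

**Claim 3.** Put $r=r(x)$. The function $\zeta\mapsto g(x+\zeta)$ extends holomorphically to $|\zeta|\le r/10$, where $|g(x+\zeta)-g(x)|\le24/r$.

*Proof of Claim 3.* Let $U$ have the law of $\Theta-M(x)$ given $\Theta+Z=x$. This law has Gaussian tails, so $F(\zeta)=\mathbb Ee^{\zeta U}$ is entire. For real $\zeta$, the posterior at $x+\zeta$ is an exponential tilt of the posterior at $x$, so

$$
M(x+\zeta)-M(x)=F'(\zeta)/F(\zeta).
$$

Integrating gives $\log F(\pm r)\le r\int_{I(x)}v\le1$, and hence $\mathbb Ee^{r|U|}\le2e<6$. For complex $|\zeta|\le r/10$, convexity and the inequality $u\le e^{9u/10}$ give

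$$
|F(\zeta)-1|\le\tfrac1{10}\,\mathbb E\big(e^{r|U|}-1\big)\le\tfrac12,\qquad
|F'(\zeta)|\le\mathbb E\big[|U|e^{r|U|/10}\big]\le6/r .
$$

Thus $F'/F$ is holomorphic and bounded by $12/r$ on this disc. The same argument applies to $\hat M$, because $\hat v\le w$. This proves Claim 3.

**Claim 4.** Let $f$ be holomorphic on $|\zeta|\le R$ and real on the real axis, with $|f-f(0)|\le B$. For every integer $k\ge1$,

$$
\int_{-R/8}^{R/8}|f'|\le\frac{Ck}R\int_{-R}^R|f|+CB\,2^{-k}.
$$

*Proof of Claim 4.* Let $P$ be the Taylor polynomial of $f$ of degree $k$, and put $a=R/4$. By Cauchy's estimates, the $j$th Taylor coefficient is at most $BR^{-j}$ in modulus for $j\ge1$. On $[-a,a]$ we therefore have

$$
|f-P|\le B\,4^{-k},\qquad|f'-P'|\le CB\,2^{-k}/R .
$$

Bernstein's inequality in $L^1$ states that $\int_0^{2\pi}|S'|\le n\int_0^{2\pi}|S|$ for every trigonometric polynomial $S$ of degree at most $n$ (Zygmund, 1959, Chapter X). We apply it with $n=k+1$ to

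$$
S(\theta)=P(a\cos\theta)\sin\theta,\qquad S'(\theta)=-aP'(a\cos\theta)\sin^2\theta+P(a\cos\theta)\cos\theta .
$$

On $[\pi/3,2\pi/3]$ we have $|\cos\theta|\le\frac12\le\sin\theta$. Substituting $u=a\cos\theta$ gives

$$
\int_{-a/2}^{a/2}|P'|\le2\int_0^{2\pi}\big(|S'|+|S|\big)\le2(k+2)\int_0^{2\pi}|S|=\frac{4(k+2)}a\int_{-a}^a|P| .
$$

Replacing $P$ by $f$ on both sides costs at most $CB(k4^{-k}+2^{-k})$. This proves Claim 4.

Combining Claims 3 and 4 with (7) gives, for every $x$,

$$
\int_{|y-x|\le r(x)/80}|g'|\rho\,dy\le\frac{Ck}{r(x)}\int_{|y-x|\le r(x)/10}|g|\rho\,dy+C2^{-k}\frac{\rho(x)}{r(x)}.
$$

Divide by $r(x)$ and integrate over $x$. Since $r$ is 1-Lipschitz, $|y-x|\le r(x)/10$ implies $0.9\le r(y)/r(x)\le1.1$. Likewise, $|y-x|\le r(y)/100$ implies $|y-x|\le r(x)/80$. Tonelli's theorem therefore gives

$$
\int|g'|\rho\le Ck\int\frac{|g|}r\rho+C2^{-k}\int\frac\rho{r^2}\le C\big(k\varepsilon+2^{-k}\big),
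$$

where the last step uses Cauchy–Schwarz and Claim 2. Choose $k=\lceil\log_2(1/\varepsilon)\rceil$. ∎

## C Proofs of the sampling guarantees

Write $\hat s=t\hat m-x$ and $g=\hat s-s=t(\hat m-m)$, and put $\varepsilon_{c,t}^2=\mathbb E\,g_{c,t}(X_t)^2$. Then $\mathcal E=\sum_c\int\varepsilon_{c,t}^2\,dt/t$.

Total variation does not increase under a common map. Hence the error of a composition of maps is at most the initialization error plus the errors of the individual maps, each started from its reference law.

### C.1 The divergence of the error

The function $\omega$ is increasing, so $\omega(\varepsilon)\le(\varepsilon+a)\log(e+1/a)$ for all $\varepsilon\ge0$ and $a>0$. For a nonnegative random variable $\varepsilon$, this gives

$$
\mathbb E\,\omega(\varepsilon)\le2\,\omega\big(\sqrt{\mathbb E\varepsilon^2}\big). \tag{8}
$$

Applying (8) to a uniform coordinate and a uniform value of $\log t$, or of $n$, yields

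$$
\sum_c\int_{t_-}^{t_+}\omega(\varepsilon_{c,t})\frac{dt}t\le C\Psi(\mathcal E),\qquad\frac TN\sum_{n<N}\sum_c\omega(\varepsilon_{c,t_n})\le C\Psi(\mathcal E_N). \tag{9}
$$

**Lemma C.1.** *For a completed LOO denoiser and $t>0$, we have $\partial_c\hat m_c\ge0$. Moreover, under $p_t$,*

$$
\mathbb E|\partial_cg_c|\le C\omega(\varepsilon_{c,t}),\qquad\mathbb E|\operatorname{div}g+s\cdot g|\le C\sum_c\omega(\varepsilon_{c,t}).
$$

*Proof.* Fix all scalar coordinates except $c$. The conditional density of $X_{c,t}$ is $\mu*\varphi$, where $\mu$ is the conditional law of $tY_c$. Its score is $s_c$.

Let $c$ belong to position $i$. The measure $\hat q_{i,t}(\cdot\mid x_{-i})$ does not depend on $x_c$. Reweight it by the likelihood of the other $d-1$ coordinates of $x_i$, and let $\hat\mu$ be the resulting law of $ty_c$. By (3), $t\hat m_c$ is the posterior mean under the prior $\hat\mu$. It is thus nondecreasing in $x_c$, and $\hat s_c$ is the score of $\hat\mu*\varphi$.

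Proposition 3.1 now applies conditionally on the fixed coordinates. Averaging with (8) gives the first bound. The second follows because $\mathbb E s_c^2\le1$ by (1), so that $\mathbb E|s_cg_c|\le\varepsilon_{c,t}\le\omega(\varepsilon_{c,t})$. ∎

### C.2 Proof of Theorem 3.2

For any differentiable $\hat m$, define the residual

$$
\mathcal R_t=\operatorname{div}(\hat m_t-m_t)+s_t\cdot(\hat m_t-m_t),\qquad\text{so that}\qquad\partial_tp_t+\operatorname{div}(p_t\hat m_t)=p_t\mathcal R_t .
$$

**Lemma C.2 (Transport).** *Let $\hat m$ be regular. Assume either that $t_->0$ and $\mathcal E<\infty$, or that $Y$ and $\hat m$ are bounded. If (2) is started from $p_{t_-}$, then*

$$
\operatorname{TV}(\hat p,p_{t_+})\le\int_{t_-}^{t_+}\mathbb E|\mathcal R_t(X_t)|\,dt .
$$

*Proof.* Let $\Phi_t$ be the flow map, defined on the open set of initial points that have not escaped by time $t$. It is injective, with Jacobian determinant $J_t>0$. Put $u_t(x)=p_t(\Phi_tx)J_t(x)$. Liouville's formula gives $\dot u_t=(p_t\mathcal R_t)(\Phi_tx)J_t$. Let $V(x)$ be the integral of $|\dot u_t(x)|$ over the lifetime of the trajectory. Changing variables at each time gives

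$$
\int V\,dx\le\int\mathbb E|\mathcal R_t(X_t)|\,dt .
$$

For a trajectory that reaches $t_+$, we have $u_{t_-}-u_{t_+}\le V$.

Escape is possible only under the first assumption. In that case, $t\hat m=x+s+g$ gives

$$
\iint u_t(x)\frac{|\hat m_t(\Phi_tx)|}{1+|\Phi_tx|}\,dt\,dx\le\int\mathbb E\frac{|\hat m_t(X_t)|}{1+|X_t|}\,dt<\infty .
$$

Along an escaping trajectory, the time integral of the fraction is infinite. Thus $\inf_tu_t(x)=0$ for almost every escaping $x$, and $u_{t_-}\le V$ there.

Finally, let $S$ be any event, possibly including escape, and let $S'$ be the set of non-escaping initial points that end in $S$. By injectivity, $p_{t_+}(S)\ge\int_{S'}u_{t_+}$. Therefore

$$
\hat p(S)-p_{t_+}(S)\le\int_{S'}(u_{t_-}-u_{t_+})+\int_{\rm escaping}u_{t_-}\le\int V .\qquad∎
$$

To prove Theorem 3.2, we may assume $\mathcal E<\infty$. Since $t\mathcal R_t=\operatorname{div}g+s\cdot g$, the theorem follows from Lemma C.2, Lemma C.1 and (9). ∎

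### C.3 Proof of Theorem 3.3

In both parts $N\ge T$, so $\eta\le2T/N$.

**Lemma C.3 (One step).** *In any dimension and for any law of $Y$, suppose that $\Phi(x)=x+\eta t\hat m(x)$ is injective and $C^1$ with positive Jacobian determinant. Then*

$$
\operatorname{TV}(\Phi_\#p_t,p_{\lambda t})\le\mathbb E\min\{1,Q(X_t)_+\},
$$

*where*

$$
Q(x)=-\log\det\nabla\Phi(x)+\eta\,\mathbb E[Z\cdot(Z+\hat s)\mid X_t=x]+\frac{\eta^2}2\,\mathbb E\big[|Z+\hat s|^2\mid X_t=x\big].
$$

*Proof.* Put $W=p_{\lambda t}(\Phi)\det\nabla\Phi/p_t$. By change of variables, the distance is at most $\mathbb E(1-W(X_t))_+$. Since $\Phi(X_t)-\lambda tY=Z+\eta(Z+\hat s)$,

$$
\frac{p_{\lambda t}(\Phi(x))}{p_t(x)}=\mathbb E\Big[\frac{\varphi(Z+\eta(Z+\hat s))}{\varphi(Z)}\,\Big|\,X_t=x\Big].
$$

Jensen's inequality gives $\log W\ge-Q$. Finally, $1-W\le\min\{1,-\log W\}$. ∎

**Part (a).** Fix $t=t_n$ and put $J=t\nabla\hat m$. Since $\eta\Lambda\le\frac12$, the DDIM map is injective with positive determinant. The power series of the logarithm and the bound $|\operatorname{tr}J^k|\le\|J\|_F^2\|J\|_{\rm op}^{k-2}$ for $k\ge2$ give

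$$
\log\det(I+\eta J)\ge\eta\operatorname{tr}J-\eta^2\|J\|_F^2 .
$$

Put $\Sigma=t\nabla m$. By (1), the two conditional expectations in $Q$ equal $\operatorname{tr}\Sigma-s\cdot g$ and $\operatorname{tr}\Sigma+|g|^2$. Using $\min\{1,\eta^2|g|^2\}\le\eta|g|$, we obtain

$$
\min\{1,Q_+\}\le\eta|\operatorname{div}g+s\cdot g|+\eta|g|+\eta^2\big(\|J\|_F^2+\operatorname{tr}\Sigma\big).
$$

Now $\mathbb E\operatorname{tr}\Sigma\le D$ and $\mathbb E|g|\le\sum_c\varepsilon_{c,t}$. Apply Lemma C.1, sum over $n$, and use (9).

**Part (b).** Here $\eta\sqrt D\le1$. Fix $t=t_n$. Let $X^{(c)}$ have coordinates $tY_j+Z_j/\lambda$ for $j<c$ and $tY_j+Z_j$ for $j\ge c$. Then $X^{(1)}=X_t$ and $\lambda X^{(D+1)}=X_{\lambda t}$.

**Claim.** The update of coordinate $c$ maps the law of $X^{(c)}$ to within $C\eta\,\omega(\varepsilon_{c,t})+C\eta^2\sqrt D$ of the law of $X^{(c+1)}$.

*Proof of the Claim.* Let $\mathbb E$ and $\mathbb E'$ denote expectation under the laws of $(Y,X_t)$ and $(Y,X^{(c)})$. The second law has density

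$$
H=\prod_{j<c}\frac{\lambda\varphi(\lambda Z_j)}{\varphi(Z_j)}
$$

with respect to the first, where $Z=X-tY$. A Gaussian integral gives $\mathbb EH^2=(1-(1-\lambda^{-2})^2)^{-(c-1)/2}$. Since $1-\lambda^{-2}\le\min\{2\eta,3/4\}$,

$$
\|H\|_2\le C,\qquad\|H-1\|_2\le C\eta\sqrt D .
$$

All norms are taken under $\mathbb E$.

The vectors $X^{(c)}$ and $X^{(c+1)}$ agree outside coordinate $c$. Condition on these shared coordinates. Under the conditional law of $Y_c$, the variables $X^{(c)}_c$ and $\lambda X_c^{(c+1)}$ are one-dimensional corruptions at times $t$ and $\lambda t$. By Lemma C.1, the map $x_c\mapsto x_c+\eta t\hat m_c$ has derivative $1+\eta\hat v$, where $\hat v=t\partial_c\hat m_c\ge0$. Lemma C.3 therefore applies in dimension one, with conditional expectations under $\mathbb E'$.

Drop the index $c$ from $Z$, $s$ and $g$. Put $v=t\partial_cm_c$ and $\xi=Z(Z+s)-v$. By (1), $\mathbb E[\xi\mid X]=0$. By (1) and Jensen's inequality, each moment of $Z$, $s$, $v$ and $\xi$ under $\mathbb E$ is bounded by a universal constant. Also,

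$$
\log(1+\eta\hat v)\ge\log(1+\eta\min\{v,\hat v\})\ge\eta v-\eta(v-\hat v)_+-\eta^2v^2 .
$$

Inserting this and $\hat s=s+g$ into $Q$ gives

$$
\min\{1,Q_+\}\le\eta(v-\hat v)_++\eta\big|\mathbb E'[\xi\mid X]\big|+\eta|g|\,\mathbb E'\big[1+|Z|\,\big|\,X\big]+\eta^2\,\mathbb E'\big[v^2+(Z+s)^2\,\big|\,X\big].
$$

We bound the four terms in turn.

1. Since $(v-\hat v)_+\le\min\{v,|\partial_cg|\}$, we have $\mathbb E'(v-\hat v)_+\le\mathbb E|\partial_cg|+\|H-1\|_2\|v\|_2$.
2. By Bayes' rule and $\mathbb E[\xi\mid X]=0$, we have $\mathbb E'|\mathbb E'[\xi\mid X]|=\mathbb E|\mathbb E[(H-1)\xi\mid X]|\le\|H-1\|_2\|\xi\|_2$.
3. Since $H$ is independent of $Z=Z_c$, we have $\mathbb E'[|g|(1+|Z|)]\le2\|H\|_2\,\varepsilon_{c,t}$.
4. By Cauchy–Schwarz, $\mathbb E'[v^2+(Z+s)^2]\le C$.

Lemma C.1 now proves the Claim.

Summing over $c$ and $n$ and using (9) gives $C\Psi(\mathcal E_N)+CN\eta^2D^{3/2}$, as required. ∎

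### C.4 Proof of Theorem 3.4 and Remark 3.6

**Lemma C.4 (One token).** *Let $L=1$ and $Y\sim q$ on $\mathcal V$. Let $\hat m_t=M_t(\hat q,\cdot)$ for a law $\hat q$ on $\mathcal V$. For $t\le t_+$, with $t_+$ and $A$ as in Theorem 3.4,*

$$
\mathbb E|\mathcal R_t(X_t)|\le C\Delta\big(t\Delta+\sqrt{\log|\mathcal V|}\big)\sqrt{\operatorname{KL}(q\|\hat q)}\le\frac{CA}{t_+}\sqrt{\operatorname{KL}(q\|\hat q)} .
$$

*Proof.* Let $\pi$ and $\hat\pi$ be the posteriors at $x$ under the priors $q$ and $\hat q$, and put $\theta(x)=\operatorname{TV}(\pi,\hat\pi)$. We have

$$
\operatorname{div}m_t=\frac t2\iint|y-y'|^2\,\pi(dy)\,\pi(dy'),
$$

and the same formula holds for $\hat m_t$ with $\hat\pi$. Hence

$$
|\mathcal R_t|\le\theta\,\Big(t\Delta^2+\max_{y,y'\in\mathcal V}|s_t\cdot(y-y')|\Big).
$$

By (1), Jensen's inequality and the Gaussian maximal inequality, the second moment of the maximum is at most

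$$
\mathbb E\max_{y,y'}|Z\cdot(y-y')|^2\le C\Delta^2\log|\mathcal V| .
$$

Pinsker's inequality and the chain rule give $2\,\mathbb E\theta^2\le\mathbb E\operatorname{KL}(\pi\|\hat\pi)\le\operatorname{KL}(q\|\hat q)$. Cauchy–Schwarz proves the first bound. The second uses $\Delta^2t_+^2=8A\ge\log|\mathcal V|$. ∎

A given wrong token is closer than $Y_i$ to $X_{i,t_+}/t_+$ with probability at most $e^{-t_+^2\delta^2/8}$. By a union bound, decoding $X_{t_+}$ returns $Y$ with probability at least $1-\alpha$. It remains to bound $\operatorname{TV}(\hat p,p_{t_+})$.

**Part (a).** The residual $\mathcal R_t$ is a sum over positions. Conditionally on $X_{-i,t}$, its $i$th term is the residual in Lemma C.4 for the priors $q_{i,t}$ and $\hat q_{i,t}$. By Cauchy–Schwarz, $\mathbb E|\mathcal R_t|\le(CA/t_+)\sqrt{L\,\mathcal C(t)}$. Lemma C.2 and Jensen's inequality give

$$
\operatorname{TV}(\hat p,p_{t_+})\le CA\sqrt{L\bar{\mathcal C}} .
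$$

**Part (b).** The initialization error is at most $\alpha/2$. Fix $t=t_n$ and $t'=\lambda t$. Let $X^{(i)}$ agree with $X_{t'}$ at positions $j<i$ and with $X_t$ at the other positions. The input to the network for move $i$ is

$$
\tilde X=\big(\lambda X^{(i)}_{<i},\,X^{(i)}_{>i}\big).
$$

Because the norms are equal, the likelihood of a token $y$ for an observation $x_j$ at time $t'$ is proportional to $e^{t'x_j\cdot y}=e^{t(\lambda x_j)\cdot y}$. The law of $Y_i$ given $X^{(i)}_{-i}$ is therefore exactly $q_{i,t}(\cdot\mid\tilde X)$.

Put $k_i(z)=\operatorname{KL}(q_{i,t}(\cdot\mid z)\|\hat q_{i,t}(\cdot\mid z))$. Apply Lemmas C.2 and C.4 on $[t,t']$, conditionally on $X^{(i)}_{-i}$. They show that move $i$ maps the law of $X^{(i)}$ to within

$$
CA\,\frac{t'-t}{t_+}\,\mathbb E\sqrt{k_i(\tilde X)}
$$

of the law of $X^{(i+1)}$.

We now compare $\tilde X$ with a training input. Put $\gamma=\lambda^2-1$, so that $\gamma\le4T/N\le\frac12(D+Lr_e^2t_+^2)^{-1/2}$. Given $Y$, a position $j<i$ of $\tilde X$ has law $\mathcal N((1+\gamma)tY_j,(1+\gamma)I_d)$. Its density with respect to $\mathcal N(tY_j,I_d)$ has second moment

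$$
(1-\gamma^2)^{-d/2}\exp\Big(\frac{\gamma^2t^2r_e^2}{1-\gamma}\Big)\le\exp\big(2\gamma^2(d+t^2r_e^2)\big).
$$

The product over $j<i$ is at most $e^{1/2}<2$. Cauchy–Schwarz gives

$$
\mathbb E\sqrt{k_i(\tilde X)}\le\sqrt{2\,\mathbb E\,k_i(X_{-i,t})}.
$$

Summing over $i$ and $n$, and using Cauchy–Schwarz once more, gives $CA\sqrt{L\bar{\mathcal C}_N}$. ∎

**Proof of Remark 3.6.** The bound on $\tau$ was shown in part (a). Put $b=t_+r_e\sqrt L$. The flow is a diffeomorphism that moves each point by at most $b$, and $\operatorname{div}\hat m_t\le tLr_e^2$. Hence

$$
\hat p(x)\ge\varphi(x)e^{-b|x|-b^2},\qquad\text{while}\qquad p_{t_+}(x)\le\varphi(x)e^{b|x|}.
$$

Since $|X_{t_+}|\le b+|Z|$, the ratio $u=(p_{t_+}/\hat p)(X_{t_+})$ satisfies $\log u\le4b^2+|Z|^2$.

Let $f=(1-1/u)_+$, so that $\mathbb Ef=\tau$. For $u\ge1$ we have $\log u\le f\,(1+\log u)$. Therefore, for any $z>0$,

$$
\operatorname{KL}(p_{t_+}\|\hat p)\le\tau(1+4b^2+z)+\mathbb E(|Z|^2-z)_+ .
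$$

The last term is at most $4e^{-z/4}2^{D/2}$. Choose $z=4D+4\log(1/\tau)$. ∎

## D Proofs for the examples

### D.1 Example 4.1

Let $\chi$ be smooth, odd and nondecreasing, and equal to the sign function outside $(-w,w)$. Put $z_i=\prod_{j\ne i}\chi(x_j)$, which does not depend on $x_i$.

In (a), let $a=\sqrt{\mathcal E_0/(DT)}$ and let $\hat q_{i,t}$ be the point mass at $az_i/t$. Since $m=0$, we have $\mathcal E\le Da^2T=\mathcal E_0$. The *active interval* is $[t_-,t_+]$, and we set $F(t,u,z)=az/t$.

In (b), the exact denoiser is $\tanh(tx_i)$. On the active interval $[1,2]$, let $\hat q_{i,t}(\pm1\mid x_{-i})\propto e^{\pm az_i}$. Elsewhere use the exact posterior, whose flow preserves signs. Then $\mathcal E\le2La^2$ and $\mathcal C(t)\le L\log\cosh a\le La^2/2$. We set $F(t,u,z)=\tanh(tu+az)$.

In both cases, $\dot x_i=F(t,x_i,z_i)$ on the active interval. The function $F$ is odd in $(u,z)$ and nondecreasing in each of $u$ and $z$. At the start of the interval, the coordinates are independent and symmetric, with a density bounded below on $[-1,1]$ by a universal constant.

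**Claim 1.** Once $\prod_ix_i>0$, this remains true.

*Proof of Claim 1.* In this region $z_i$ is zero or has the sign of $x_i$. Hence each $|x_i|$ is nondecreasing.

**Claim 2.** Suppose that initially $\prod_ix_i<0$ and the $|x_i|$ are distinct. Suppose that the solution $u^\circ$ of $\dot u=F(t,u,-1)$ started from $\min_i|x_i|$ becomes negative in the active interval. Then, for all sufficiently small $w$, the product becomes positive.

*Proof of Claim 2.* Multiply each coordinate by its initial sign. The resulting variables satisfy

$$
\dot u_i=F\Big(t,u_i,-\prod_{j\ne i}\chi(u_j)\Big)\ge F(t,u_i,-1).
$$

Let $u_1$ be the smallest initially, and let $\beta>0$ be its distance from the second smallest. Differences between ordered solutions of the scalar equation are nondecreasing. By comparison, $u_j\ge u^\circ+\beta$ for all $j\ne1$.

Choose a time $t^*$ such that $u^\circ(t^*)<0$ and $u^\circ\ge-\beta/2$ up to $t^*$. If $w<\beta/2$, then $\chi(u_j)=1$ for all $j\ne1$ up to $t^*$, so $u_1=u^\circ$. At $t^*$, exactly one coordinate has changed sign. This proves Claim 2.

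In (a), $u^\circ$ becomes negative whenever it starts below $aT$. In (b), it does so whenever $u^\circ(1)\le a/32$. Indeed, if it stayed nonnegative, then $\dot u^\circ\le2u^\circ$ would give $u^\circ\le e^2u^\circ(1)$. Since $\dot u^\circ\le2u^\circ-\tanh a$ and $\tanh a\ge a/2$, we would obtain

$$
u^\circ(2)\le(1+2e^2)\,u^\circ(1)-a/2<0 .
$$

The initial signs are uniform and independent of the magnitudes. For every $h>0$, the event $\min_i|x_i|<h$ has probability at least a universal multiple of $\min\{1,Lh\}$. By the two claims and Fatou's lemma, for small $w$ the final product is positive with probability at least

$$
\tfrac12+c_0\min\{1,DaT\}\ \text{ in (a)},\qquad\tfrac12+c_0\min\{1,La\}\ \text{ in (b)}.
$$

Under the target law this probability is $\frac12$. In (a), $DaT=\sqrt{DT\mathcal E_0}$. ∎

### D.2 Example 4.2

Fix small $\tau,\theta\in(0,1/8)$ and a large integer $K$, and put $t^*=t_-+\tau$. We use the fact that $K(Z_1+a)$ modulo one has density at most $2$ for every $a\in\mathbb R$.

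On $[t_-,t^*]$, let $\hat m_1=-\frac12\sin(2\pi Kx_1)$ and use the exact denoiser at the other positions. The variable $u=Kx_1$ solves $\dot u=-\frac K2\sin2\pi u$. For large $K$, every initial value at distance at least $\theta$ from $\mathbb Z+\frac12$ ends within $\theta$ of $\mathbb Z$. This event has probability at least $1-4\theta$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to one within $\theta$ of $\mathbb Z$ and zero beyond distance $2\theta$. For $t>t^*$, put

$$
b=\zeta\big(K(x_1-(t-t^*)y_1^*/2)\big),\qquad B=1+2t_+^2,
$$

and define

$$
\hat m_1=(1-b)\tanh(tx_1)+b\,y_1^*/2,\qquad\hat m_i=\tanh(tx_i+Bb\,y_i^*)\quad(i\ge2).
$$

For $i\ge2$, this is the completion of $\hat q_{i,t}(\pm1)\propto e^{\pm Bby_i^*}$, which depends only on $x_1$ and $t$. Under $p_t$, the event $b\ne0$ has probability at most $8\theta$. Hence

$$
\mathcal E\le8\tau+32Lt_+^2\theta .
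$$

A trajectory with $Kx_1$ within $\theta$ of $\mathbb Z$ at time $t^*$ moves with $\dot x_1=y_1^*/2$ and keeps $b=1$. Suppose also that its initial state $Z$ satisfies $\max_i|Z_i|<t_+/2-2$. All speeds are at most one, so $|tx_i|\le2t_+^2$ throughout. Thus $y_i^*\dot x_i\ge\frac12$ for all $i$ and $t>t^*$, and

$$
y_i^*x_i(t_+)\ge-|Z_i|-1+(t_+-2)/2>0 .
$$

The decoded sequence is $y^*$. Choosing $\tau$ and $\theta$ small, and then $K$ large, completes the proof. ∎

### D.3 Example 4.3

Point-mass kernels allow $\hat m_i$ to be any measurable function of $x_{-i}$. For $\theta>0$, use at the first step

$$
\eta t_0\hat m_1=x_2\bmod\theta,\qquad\eta t_0\hat m_2=x_1\bmod\theta,
$$

and use the exact denoiser $\hat m=0$ afterwards. Then $\mathcal E_N\to0$ as $\theta\to0$. The output satisfies $x_1-x_2\in\theta\mathbb Z$, which has probability zero under $p_{t_+}=\mathcal N(0,I_2)$. ∎
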